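\documentclass{article}
\usepackage[ruled,vlined,algo2e,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof }}{\hfill$\Box$\par\medskip}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{The complexity of learning reachability games by playing them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A player plays a concurrent reachability game repeatedly against an arbitrary opponent. He does not know the transition rules and never sees the opponent's actions. The known guarantees for this setting need a number of plays that is polynomial in the length $T$ of a play, and winning may require $T$ to be doubly exponential. We give a learner whose expected fraction of wins comes within $\epsilon$ of the value of the game with time bound $T$ after a number of plays that is quasi-polynomial in the number $N$ of positions, the number $m$ of his own actions, $1/\epsilon$ and $\log\log T$. Apart from polynomial work per move, his computation is quasi-polynomial too. In deterministic games he attains the value of the unbounded game with bounds quasi-polynomial in $N$, $m$ and $1/\epsilon$. Polynomially many plays suffice if subexponential computation is allowed, and $\Omega(\log\log T)$ plays are necessary in games with random transitions. The main tool is a quasi-polynomial cutting plane method for tropically convex sets given by a separation oracle.
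\end{abstract}

\section{Introduction}
\subsection{Statement of problem and overview of results}

A {\em concurrent reachability game} \cite{Everett,AHK} has non-terminal positions $1,\ldots,N$ and two terminal positions, TRAP with index $0$ and GOAL with index $N+1$. Following \cite{HKM,HIM}, we call the players Dante and Lucifer. In a {\em round} at a non-terminal position $i$, Dante picks an action $a\in\{1,\ldots,m\}$, where $m\geq2$. At the same time Lucifer picks an action $b$ from a finite set of any size. The next position is $j$ with probability $\pi(j\mid i,a,b)$. The game is {\em deterministic} if these probabilities are all $0$ or $1$. Dante wins a {\em play} if it reaches GOAL. We write $v_i$ for the value of position $i$, and $v^T_i$ for its value when Dante must reach GOAL within $T$ rounds. Logarithms are binary, and $T\geq4$ is a power of two.

Hansen, Ibsen-Jensen and Miltersen \cite{HIM} showed that the two standard ways of improving one's play, value iteration and strategy iteration, need doubly exponentially many iterations. Their Generalized Purgatory games are deterministic and have value $1$, yet $v^T_1\leq 3m^{-N/2}$ for even $N$ and $T<2^{m^{N/2}}$. For a game that is given as input, this obstacle has now been overcome. After the upper bounds of \cite{FM,AC}, Asadi, Chatterjee, Ibsen-Jensen and Totzke \cite{ACIT} approximated the value in polynomial time, building on a search procedure of OpenAI \cite{OpenAI}.

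The authors of \cite{HIM} also suggest trying their games on an uninitiated party. We ask how long such a party has to stay uninitiated. Dante plays $K$ plays, each from position $1$. He knows $N$ and $m$, and he observes the positions visited and his own actions. He does not know $\pi$ and does not observe Lucifer's actions. He may give up a play, which then counts as lost. Lucifer knows the game, Dante's algorithm and everything that has happened so far, and may use any strategy. We call Dante's algorithm a {\em learner}. How many plays, and how much computation, does a learner need before he wins a fraction $v_1^T-\epsilon$ of the plays?

This is the model of online learning in {\em uninformed Markov games}, introduced by Tian, Wang, Yu and Sra \cite{TWYS}. They obtained regret $\tilde O(K^{2/3})$ relative to the value. Liu, Luo, Ratliff and Zhang strengthened the benchmark \cite{LLZR} and recently obtained the rate $\sqrt K$ \cite{LLRZ}. Appel and Kosoy \cite{AK} gave an inefficient algorithm with that rate for a turn-based benchmark. These works allow the transitions to depend on the round, and their bounds grow polynomially with $T$. On Generalized Purgatory they are therefore doubly exponential. Recent PAC bounds for stochastic games depend on a time-to-target parameter \cite{ACK} or on a reachability assumption \cite{HP}. For one player with time-independent transitions, the question of Jiang and Agarwal \cite{JA} about the role of $T$ has been answered by bounds that do not depend on $T$ \cite{LWY,ZJD}. Those algorithms estimate the transition probabilities, which Dante cannot do when an unseen opponent controls them.

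Our main result is stated in terms of
\[ M=N+m+1/\epsilon+\log\log T. \]
For every integer $\rho\geq2$, Theorem \ref{thm-main} gives a learner whose expected number of wins is at least
\[ (v_1^T-\epsilon)K-M^{O(\lceil\log_\rho(N+m)\rceil)}. \]
He uses expected time polynomial in $M$ and $\log K$ per round, and expected time $2^{O(\rho^2\log^2M)}$ in total for everything else. Nothing depends on the number of Lucifer's actions. Two choices of $\rho$ are of particular interest.
\begin{enumerate}
\item For $\rho=2$, the number of plays needed and the additional computation are both {\em quasi-polynomial} in $M$.
\item For $\rho=\lceil (N+m)^\gamma\rceil$ with any fixed $\gamma>0$, the number of plays needed is {\em polynomial} in $M$. The additional computation is $2^{O((N+m)^{2\gamma}\log^2M)}$.
\end{enumerate}
The plays of this learner last $O(T/\epsilon)$ rounds in expectation. Corollary \ref{cor-cut} treats plays that are cut off after exactly $T$ rounds.

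The double logarithm cancels the doubly exponential upper bound of \cite{HIM}. Hence every deterministic game can be learned, up to its true value, with plays and additional computation quasi-polynomial in $N$, $m$ and $1/\epsilon$ (Corollary \ref{cor-det}). A single winning play may have to be astronomically long, but few plays need to be wasted. The double logarithm cannot be removed in general: with random transitions, $\log\log T-O(1)$ plays are necessary even for $N=1$ and $m=2$ (Theorem \ref{thm-lower}).

We do not obtain a learner with polynomial computation, and our dependence on $\epsilon$ is worse than that of \cite{LLRZ}. Whether polynomial computation suffices is the main question we leave open.

\subsection{Overview of proof techniques}

Dante looks for a valuation $V$ of the positions, together with mixed actions under which $V$ does not decrease in expectation. Suppose that such a valuation $u$ exists, and let $i$ maximize $u_i-V_i$. Then the mixed action that works for $u$ at $i$ also works for $V$. So if Dante keeps losing ground at $i$ whatever he tries, he learns that {\em $i$ does not maximize $u-V$}. Finding the mixed action is a problem of the same kind. If action $a$ keeps losing ground, he learns that $a$ does not maximize the ratio between the right probability and the probability he is using.

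Both tasks are searches in which each query is answered by a single coordinate, chosen by an adversary, that is not a maximizer. The search of \cite{OpenAI,ACIT} does not apply to them. It needs a sign for every coordinate, consistent with both a lower and an upper bound on the value. A learner gets neither, since Lucifer can hide a weakness of Dante's play for as long as he likes.

Our search boosts the answers. From a procedure that names a coordinate outside the top $k$, we build one that names a coordinate outside the top $\rho k$. After $\lceil\log_\rho n\rceil$ such steps in dimension $n$, the answer would have to lie outside the top $n$, which is absurd. Each step keeps track of guesses of only a few coordinates, which makes it efficient. An assignment problem supplies a query at which every possible answer eliminates many guesses.

Several ingredients come from earlier work. Queries at which every answer eliminates many candidates were used, inefficiently, by Chen, Li and Yannakakis \cite{CLY}. A recursion of logarithmic depth, with prices set by guesses of a few coordinates, is the idea behind \cite{OpenAI} as described in \cite{ACIT}. From \cite{AC,ACIT} we take the valuations that are sums of few powers of two, and from \cite{ACIT} the use of automata to count them. The new parts are the boosting step for one-sided answers and the reduction of learning to two nested searches.

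\section{Theorems and Proofs}

\subsection{Searching with one-sided answers}

For integers $J,L\geq1$, let $\Sigma=\Sigma(J,L)$ be the set of integers in $[0,2^J)$ that have at most $L$ ones in binary. Then $|\Sigma|\leq(J+1)^L$. We store numbers as lists of signed powers of two, with the exponents in binary. Such numbers can be added and compared in polynomial time: cancel opposite terms and merge equal ones until all exponents differ.

A {\em query} is a vector $x\in\mathbb Z^n$ and an {\em answer} is an index $a\in\{1,\ldots,n\}$. For $c\in\Sigma^n$ put
\[ \rank_c(a,x)=|\{j: c_j-x_j>c_a-x_a\}|. \]
The answer $a$ to the query $x$ {\em refutes} $c$ if $\rank_c(a,x)=0$.

\begin{theorem}\label{thm-search}
Let $n,\rho\geq2$, $D=\lceil\log_\rho n\rceil$ and $Q=\lceil4n^3L\ln(J+2)\rceil+1$. There is a randomized algorithm that, whatever the answers, halts after at most $Q^D$ queries, by which time every $c\in\Sigma^n$ has been refuted. Each entry of a query is a signed sum of at most $2nDL$ powers of two with exponents below $J$. The expected time between consecutive queries is $2^{O(\rho^2\log^2Q)}$.
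\end{theorem}

This is a cutting plane method. Let $\mathcal C\subseteq\mathbb Z^n$ be a tropical cone, that is, a set closed under coordinatewise maximum and under adding the same integer to all coordinates. Every $x\notin\mathcal C$ has an answer that refutes no point of $\mathcal C$. Otherwise, for each $a$ some $c^a\in\mathcal C$ would satisfy $c^a\leq x$ and $c^a_a=x_a$, and $x$ would be the maximum of these points. Given an oracle that either accepts $x$ as a member or returns such an answer, the algorithm therefore finds a point of $\mathcal C$ whenever $\mathcal C$ meets $\Sigma^n$.

Put $s=\lceil\rho\ln Q\rceil+1$. A {\em guess owned by $i$} is a triple $(i,I,\beta)$ with $i\in I\subseteq\{1,\ldots,n\}$, $|I|\leq s+1$ and $\beta\in\Sigma^I$. Given a base point $p\in\mathbb Z^n$, this guess {\em chooses $a$ at $x$} if $a\in I$ and
\begin{equation}\label{eq-choose}
\beta_a-x_a\geq\beta_i-p_i\qquad\text{and}\qquad \beta_a-x_a\geq\beta_j-x_j\quad\text{for all }j\in I.
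\end{equation}
A guess may choose several indices. Let $E_i$ be a non-empty set of guesses owned by $i$, and let $f_i(a,x)$ be the fraction of $E_i$ that chooses $a$ at $x$. We call $x$ {\em balanced} if $x\geq p$ and
\[ \sum_{i=1}^n f_i(a,x)\geq\frac1{4n}\qquad\text{for every }a. \]
The search is the call {\sc Boost}$(D,0)$ of Algorithm \ref{alg-boost}.

\begin{algorithm2e}[ht]
\caption{{\sc Boost}$(\ell,p)$\label{alg-boost}}
\lIf{$\ell=0$}{ask the query $p$ and return the answer}
\lFor{$i\in\{1,\ldots,n\}$}{$E_i:=$ the set of all guesses owned by $i$}
\While{no $E_i$ is empty}{
 $x:=$ a balanced integer vector\;
 $a:=$ {\sc Boost}$(\ell-1,x)$\;
 delete from $E_1,\ldots,E_n$ all guesses that choose $a$ at $x$\;
}
\Return an $i$ for which $E_i$ is empty\;
\end{algorithm2e}

\begin{lemma}\label{lem-balance}
Let $E_1,\ldots,E_n$ be non-empty. From $n^{O(1)}$ independent uniform samples of each $E_i$, one can compute in polynomial time an integer vector $x\geq p$ that is balanced with probability at least $1/2$. Each entry of $x$ is an entry of $p$ plus at most $n$ differences of elements of $\Sigma$.
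\end{lemma}
\begin{proof}
Draw $H$ samples from each $E_i$, where $H$ is a multiple of $2n$. Whether a fixed guess chooses $a$ depends on at most $n+1$ linear inequalities in $x$. So, as $x$ ranges over $\mathbb R^n$, at most $(H(n+1)+1)^n$ subsets of any $H$ guesses occur as the set that chooses $a$. By the theorem of Vapnik and Chervonenkis \cite{VC}, there is an $H=n^{O(1)}$ such that, with probability at least $1/2$, all the $f_i(a,x)$ are simultaneously within $1/(4n^2)$ of their sample frequencies. It therefore suffices to find $x\geq p$ at which every $a$ is chosen by at least $H/(2n)$ of the $nH$ samples.

Regard the samples as buyers and the indices as items, with $H/(2n)$ copies of each item. The buyer $(i,I,\beta)$ may take one item $a\in I$, which is worth $(\beta_a-p_a)-(\beta_i-p_i)$ to him. Take an assignment of maximum total worth. By linear programming duality there are prices $y_a\geq0$ with three properties.
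\begin{itemize}
\item An assigned buyer gets an item that maximizes worth minus price, and this maximum is non-negative.
\item For an unassigned buyer, no item is worth more than its price.
\item An item with an unsold copy has price $0$.
\end{itemize}
Put $x=p+y$. The first property says that an assigned buyer chooses his item at $x$. So an item that is sold out is chosen $H/(2n)$ times.

Suppose instead that $a$ has an unsold copy, so that $x_a=p_a$. There are only $H/2$ copies of all items together. Hence at least $H/2$ of the samples owned by $a$ are unassigned. By the second property, each of them has $\beta_j-x_j\leq\beta_a-p_a=\beta_a-x_a$ for all $j\in I$, and so chooses $a$.

The assignment can be found by augmenting along paths computed with the Bellman--Ford algorithm. This only compares signed sums of polynomially many input numbers. Given the assignment, the conditions on $x$ are upper bounds together with lower bounds of the forms
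\[ x_a\geq p_a,\qquad x_a\geq p_i+\beta_a-\beta_i,\qquad x_j\geq x_a+\beta_j-\beta_a. \]
The system is solvable, so the least solution of the lower bounds solves it. This solution is given by longest simple paths and has the stated form.
\end{proof}

\begin{lemma}\label{lem-rank}
The loop of {\sc Boost}$(\ell,p)$ runs at most $Q$ times. If $c\in\Sigma^n$ is not refuted by any answer given during the call, then the returned index $i$ has $\rank_c(i,p)\geq\rho^\ell$.
\end{lemma}
\begin{proof}
Initially $|E_i|\leq(|\Sigma|+1)^n\leq(J+2)^{Ln}$. Each iteration multiplies $\prod_i|E_i|$ by $\prod_i(1-f_i(a,x))\leq e^{-1/(4n)}$. After $Q$ iterations the product would be less than $1$, which proves the first claim.

We prove the second claim by induction on $\ell$. For $\ell=0$ it is the definition of refutation. For $\ell\geq1$, fix an execution that returns $i$, and let
\[ A=\{j:c_j-p_j>c_i-p_i\}. \]
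Suppose that $|A|<\rho^\ell$. Draw $s$ elements of $A$ independently and uniformly, or none if $A$ is empty. Let $I$ consist of these elements and $i$, and consider the guess $(i,I,c|_I)$.

Take one iteration, with its $x$ and $a$. By (\ref{eq-choose}), the guess can be deleted in this iteration only if $c_a-x_a\geq c_i-p_i$. Assume that this holds. By induction, at least $\rho^{\ell-1}$ indices $j$ have $c_j-x_j>c_a-x_a$. Since $x\geq p$, each of them satisfies
\[ c_j-p_j\geq c_j-x_j>c_a-x_a\geq c_i-p_i \]
and so lies in $A$. If one of them was drawn, the guess does not choose $a$. So the guess is deleted in this iteration with probability at most $(1-1/\rho)^s\leq e^{-s/\rho}<1/Q$.

There are at most $Q$ iterations. Hence some guess owned by $i$ is never deleted, although $E_i$ ends up empty. This is a contradiction.
\end{proof}

The sets $E_i$ are too large to list. We handle them with the next lemma, whose method is that of \cite[Section 3]{ACIT}.

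\begin{lemma}\label{lem-count}
Consider $t$ variables over $\Sigma$, with at most one constraint $\beta_j-\beta_{j'}\geq e_{jj'}$ for each ordered pair. Let each $e_{jj'}$ be a signed sum of at most $W$ powers of two with exponents below $J$. The solutions can be counted, and a uniformly random solution drawn, in expected time $2^{O(t^2)}(L+1)^{O(t)}(W+\log J)^{O(1)}$.
\end{lemma}
\begin{proof}
Write each $e_{jj'}$ as $e^+-e^-$, where $e^+$ and $e^-$ are non-negative and have at most $W$ ones each. Read the binary digits of all the variables in parallel, starting with the least significant. A state records the number of ones read in each variable and, for each constraint, the carry in the computation of $\beta_j-\beta_{j'}+e^--e^+$. If the digits contribute $d\in\{-2,\ldots,2\}$, the carry $g$ becomes $\lfloor(g+d)/2\rfloor$. So the carry stays in $\{-2,\ldots,1\}$, and the constraint holds exactly when the final carry is non-negative.

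There are at most $(L+1)^t4^{t^2}$ states, and the number of solutions is read off from a product of $J+O(1+\log W)$ transition matrices. The matrix changes only next to a one of some $e^\pm$ and at digit $J$. So the product splits into $O(t^2W)$ matrix powers, which we compute by repeated squaring. All entries are at most $(J+1)^{Lt}$.

To sample, draw a number between $1$ and the count, and find the solution that has this lexicographic rank. The ones of each variable are located from the top by binary search over their positions. Each test is a count with additional bounds on single variables. Such bounds are difference constraints with an extra variable fixed to $0$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm-search}.}
By Lemma \ref{lem-rank}, the call {\sc Boost}$(D,0)$ asks at most $Q^D$ queries. If some $c$ were not refuted, the returned index would have rank at least $\rho^D\geq n$, which is impossible. By Lemma \ref{lem-balance}, each level of the recursion adds at most $2nL$ powers of two to an entry.

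It remains to implement one call. Put $t=\min(s+1,n)$. There are $Q^{O(t)}$ choices of $(i,I)$. For each of them, the inequalities (\ref{eq-choose}) that arise in past iterations, and in testing one candidate $x$, are $O(Qn^2)$ difference constraints in at most $t$ variables. They split $\Sigma^I$ into $Q^{O(t)}$ non-empty classes, each described by one difference constraint per ordered pair. We maintain these classes by adding the inequalities one at a time and discarding empty classes.

Lemma \ref{lem-count} now lets us sample from each $E_i$ and compute each $f_i(a,x)$ exactly. We apply Lemma \ref{lem-balance} until the result is balanced, which takes at most two attempts in expectation. The expected time is $2^{O(t^2+t\log Q)}=2^{O(\rho^2\log^2Q)}$.
\end{proof}

\subsection{Short certificates for time bounded games}

In this section and in the analysis of the learner, $\epsilon\leq1/2$ is a power of two. Put
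\[ \lambda=\frac\epsilon{2T},\qquad \eta=\frac\epsilon{3(N+1)},\qquad J=\left\lceil\log\frac{16m(N+1)}{\lambda\epsilon}\right\rceil,\qquad L=(N+1)\left(\left\lceil\log\frac1\eta\right\rceil+1\right). \]
Both $L$ and $\log J$ are polynomial in $M$. The learner will give up with probability $\lambda$ in each round, and he regards this as a move to TRAP. Let $\tilde\pi$ denote the resulting transition probabilities. Finally, let
\[ \psi(r)=r-\eta|r|. \]
This increasing function discounts gains and inflates losses. The next lemma is a variant of \cite[Lemma 4.1]{ACIT}.

\begin{lemma}\label{lem-cert}
There are a valuation $u\in[0,1]^{N+2}$, with $u_0=0$, $u_{N+1}=1$ and $u_1\geq v_1^T-4\epsilon$, and mixed actions $\xi_1,\ldots,\xi_N$ with the following properties. For every non-terminal $i$ we have $2^Ju_i\in\Sigma(J,L)$ and $\xi_{i,a}\geq2^{-J}$ for all $a$. Moreover, for every action $b$ of Lucifer,
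\begin{equation}\label{eq-cert}
\sum_{a,j}\xi_{i,a}\,\tilde\pi(j\mid i,a,b)\,\psi(u_j-u_i)\geq0.
\end{equation}
\end{lemma}
\begin{proof}
Let $w$ be the value vector of the game in which each round leads to TRAP with probability $2\lambda$ and otherwise follows $\pi$. Then $w_1\geq(1-2\lambda)^Tv_1^T\geq v_1^T-\epsilon$, and $w_i<1$ for non-terminal $i$. By Shapley's theorem \cite{Shapley}, there are mixed actions $\zeta_i$ with $(1-2\lambda)\sum_{a,j}\zeta_{i,a}\pi(j\mid i,a,b)w_j\geq w_i$ for all $b$. As $(1-\lambda)/(1-2\lambda)\geq1+\lambda$, this gives
\begin{equation}\label{eq-drift}
\sum_{a,j}\zeta_{i,a}\,\tilde\pi(j\mid i,a,b)(w_j-w_i)\geq\lambda w_i.
\end{equation}

Let $\epsilon=t_0<\cdots<t_q=1$ be the distinct numbers among the $\bar w_j=\max(w_j,\epsilon)$, so that $q\leq N+1$. For $1\leq l\leq q$, put $\sigma_l=(1-3\eta)^{q+1-l}$, which lies in $[1-\epsilon,1)$. Round $\sigma_l(t_l-t_{l-1})$ down to a multiple of $2^{-J}$ and keep only its $\lceil\log(1/\eta)\rceil+1$ leading binary digits. The result $g_l$ satisfies
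\[ (1-\eta)\sigma_l(t_l-t_{l-1})-2^{-J}\leq g_l\leq\sigma_l(t_l-t_{l-1}). \]
For $j\leq N$ with $\bar w_j=t_l$, put $u_j=g_1+\cdots+g_l$. Put $u_{N+1}=1$, which exceeds $g_1+\cdots+g_q$. A sum has no more ones than its terms have together, so $2^Ju_i\in\Sigma(J,L)$. Also,
\[ u_1\geq(1-\eta)(1-\epsilon)(\bar w_1-\epsilon)-(N+1)2^{-J}\geq w_1-3\epsilon. \]

If $w_i\leq\epsilon$, then $u_i=0$, and (\ref{eq-cert}) holds with $\xi_i$ uniform. Otherwise $w_i=t_l$ with $1\leq l<q$. Put $\kappa=(1+\eta)\sigma_l$, so that $1/2\leq\kappa\leq(1-\eta)^2\sigma_{l+1}$. If $\bar w_j\geq w_i$, all slopes between $w_i$ and $\bar w_j$ are at least $\sigma_{l+1}$. If $\bar w_j<w_i$, they are all at most $\sigma_l$. In both cases
\[ \psi(u_j-u_i)\geq\kappa(\bar w_j-w_i)-(N+1)2^{-J}\geq\kappa(w_j-w_i)-\lambda\epsilon/4. \]
By (\ref{eq-drift}), the left side of (\ref{eq-cert}) is at least $\lambda\epsilon/4$ when $\zeta_i$ is used in place of $\xi_i$.

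Let $\xi_i$ play uniformly with probability $\gamma=\lambda\epsilon/16$ and follow $\zeta_i$ otherwise. Since $\psi\geq-2$ on $[-1,1]$, the left side of (\ref{eq-cert}) is at least $(1-\gamma)\lambda\epsilon/4-2\gamma\geq0$. Finally, $\xi_{i,a}\geq\gamma/m\geq2^{-J}$.
\end{proof}

\subsection{The learner}

\begin{theorem}\label{thm-main}
Let $\rho\geq2$ be an integer, $0<\epsilon<1$ and $D=\lceil\log_\rho(N+m)\rceil$. There is a learner, given $N,m,\epsilon,\log T,K$ and $\rho$, whose expected number of wins in $K$ plays is at least
\[ (v_1^T-\epsilon)K-M^{O(D)} \]
in every game and against every strategy of Lucifer. His plays have expected length $O(T/\epsilon)$. He uses expected time $(M+\log K)^{O(1)}$ per round and additional expected time $2^{O(\rho^2\log^2M)}$ in total. All implied constants are absolute.
\end{theorem}

We prove the bound with $7\epsilon$ in place of $\epsilon$, for $\epsilon\leq1/2$ a power of two. The theorem follows by rescaling.

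The learner runs the algorithm of Theorem \ref{thm-search} in two roles. An {\em outer search} has coordinates $0,\ldots,N$ and uses $\Sigma(J,L)$. An {\em inner search} has coordinates $1,\ldots,m$ and uses $\Sigma(J',J')$, where $J'=\lceil\log(J+1)\rceil$. Let $Q_*\geq2$ bound the number of queries of either search, so that $Q_*=M^{O(D)}$. Put
\[ R=(1/\epsilon+1)NQ_*^2,\qquad B=\lceil\eta^{-1}\ln(2mR/\epsilon)\rceil,\qquad C=K+RmB. \]
The learner is Algorithm \ref{alg-learn}, and each round is played according to Algorithm \ref{alg-round}. When a play ends, the next one starts and all variables keep their values. The algorithm stops after $K$ plays.

\begin{algorithm2e}[ht]
\caption{The learner\label{alg-learn}}
\For{$\theta=1,1-\epsilon,\ldots,0$}{
 start a new outer search\;
 \While{the outer search has not halted}{
  $x:=$ its next query\;
  $V_i:=2^{-J}(x_i-x_0)$ for $0\leq i\leq N$, and $V_{N+1}:=1$\;
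  \uIf{$V_i>1$ for some $i$}{answer $i$\;}
  \uElseIf{$V_1<\theta$, or $V_i<0$ for some $i$}{answer $0$\;}
  \Else{
   at each non-terminal $i$, start a new inner search, let $z_i$ be its first query, and set all counters $S_{i,a}$ to $0$\;
   play rounds until the inner search of some position $i$ halts\;
   give up the current play if it has not ended, and answer $i$\;
  }
 }
}
give up all remaining plays\;
\end{algorithm2e}

\begin{algorithm2e}[ht]
\caption{A round at position $i$\label{alg-round}}
draw $a$ with probability proportional to $2^{z_{i,a}}e^{-\eta S_{i,a}}$\;
with probability $\lambda$, give up the play and set $j:=0$; otherwise play $a$ and let $j$ be the next position\;
$r:=V_j-V_i$\;
with probability $|r|$, set $S_{i,a}:=S_{i,a}-\sign(r)$\;
\If{$S_{i,a}=B$}{
 answer $a$ to the inner search at $i$\;
 let $z_i$ be its next query, if there is one, and reset all counters of $i$ to $0$\;
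}
\lIf{$S_{i,a}\leq-C/\epsilon$}{give up this play and all remaining plays}
}
\end{algorithm2e}

The last line of Algorithm \ref{alg-round} serves only to keep the counters short. We call it the {\em guard}. A {\em stage} at position $i$ is the period during which one query of an inner search at $i$ is in use. There are at most $R$ stages in total.

Fix $u$ and $\xi$ as in Lemma \ref{lem-cert}. The {\em target} of an outer search is $2^J(u_0,\ldots,u_N)$. The target of an inner search at $i$ is the vector $c_i$ with $c_{i,a}=J+\lfloor\log\xi_{i,a}\rfloor\in\{0,\ldots,J\}$. The learner knows none of these vectors.

Call $i$ {\em tight} for $V$ if $u_i-V_i\geq u_j-V_j$ for all positions $j$. Both terminal positions have $u_j-V_j=0$. So an answer refutes the outer target exactly when it is tight for $V$.

We use Ville's inequality: a non-negative supermartingale reaches $t$ times its initial value with probability at most $1/t$.

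\begin{lemma}\label{lem-stage}
Consider a stage at a position $i$ that is tight for the current $V$. Conditioned on the history before the stage, it ends with an answer that refutes $c_i$ with probability at most $2me^{-\eta B}$.
\end{lemma}
\begin{proof}
Put $y_a=\xi_{i,a}2^{-z_{i,a}}$ and $Y=\sum_ay_ae^{\eta S_{i,a}}$. Consider a round at $i$, and condition on the history and on Lucifer's action $b$. Dante draws $a$ with probability $2^{z_{i,a}}e^{-\eta S_{i,a}}/Z$, where $Z$ is the normalizing sum. Given $a$ and $r$, the expected change of $Y$ is
\[ y_ae^{\eta S_{i,a}}\,|r|\,(e^{-\eta\sign(r)}-1)\leq-\eta\,y_ae^{\eta S_{i,a}}\,\psi(r), \]
because $e^t-1\leq t+t^2$ for $|t|\leq1$. When we average over $a$, the exponential factors cancel. So the expected change of $Y$ is at most
\[ -\frac\eta Z\sum_{a,j}\xi_{i,a}\,\tilde\pi(j\mid i,a,b)\,\psi(V_j-V_i). \]
Tightness gives $V_j-V_i\geq u_j-u_i$ for all $j$, and $\psi$ is increasing. By (\ref{eq-cert}), the expected change is at most $0$. Rounds at other positions leave $Y$ unchanged. Thus $Y$ is a non-negative supermartingale during the stage, and it starts at no more than $m\max_ay_a$.

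If the answer $a$ refutes $c_i$, then $a$ maximizes $c_{i,a}-z_{i,a}$, and so $y_a\geq\frac12\max_{a'}y_{a'}$. At that moment $S_{i,a}=B$. Hence $Y$ has grown by a factor of at least $e^{\eta B}/(2m)$, and Ville's inequality applies.
\end{proof}

\begin{lemma}\label{lem-theta}
With probability at least $1-\epsilon$, no outer search with $\theta\leq u_1$ halts.
\end{lemma}
\begin{proof}
By Lemma \ref{lem-stage} and the choice of $B$, with probability at least $1-\epsilon$ no stage at a tight position ends by refuting its target. Assume this, and let $\theta\leq u_1$. We check that no answer to the outer search is tight.

If $V_i>1$, then $u_i-V_i<0=u_0-V_0$, so $i$ is not tight. If $V_1<\theta$ or $V_i<0$, then some entry of $u-V$ is positive, so $0$ is not tight. If the inner search at $i$ halts, then $c_i$ has been refuted by Theorem \ref{thm-search}, so $i$ is not tight.

The outer target is therefore never refuted. By Theorem \ref{thm-search}, the outer search does not halt.
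\end{proof}

\begin{proof}{\bf of Theorem \ref{thm-main}.}
At any time, let $U$ be the sum of $r$ over all rounds so far. Let $F$ be the sum of all changes made to the counters so far, not counting resets. Given $r$, the expected change of the counter is $-r$. So $U+F$ is a martingale with bounded increments.

The valuation $V$ is fixed within a play, so the play's contribution to $U$ telescopes and is at most $1$. Hence $U\leq K$. The quantity $F$ is the sum, over all stages, of the final or current values of their counters. Hence $F\leq RmB$. It follows that $C-U-F$ is a non-negative martingale with initial value $C$. If the guard is triggered, then $F\leq RmB-C/\epsilon$ and this martingale is at least $C/\epsilon$. That has probability at most $\epsilon$.

Let $\theta_k$ be the value of $\theta$ at the start of play $k$, or $0$ if the learner has by then given up all remaining plays. By Lemma \ref{lem-theta} and the bound on the guard, with probability at least $1-2\epsilon$ we have $\theta_k\geq u_1-\epsilon\geq v_1^T-5\epsilon$ for all $k$. Since $\theta_k\geq0$ always, $\E\theta_k\geq v_1^T-7\epsilon$.

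Call a play {\em interrupted} if the learner abandons it because an inner search halts or the guard is triggered. There are at most $R$ such plays. Let $U_k$ be the contribution of play $k$ to $U$, and let $W_k\in\{0,1\}$ indicate a win. A play that runs to its end has $W_k=V_1+U_k\geq\theta_k+U_k$. An interrupted play has $U_k\leq1-V_1$, and so $W_k\geq\theta_k+U_k-1$. A play given up in advance has $W_k=\theta_k=U_k=0$.

Each play has expected length at most $1/\lambda$, so optional stopping gives $\E U=-\E F\geq-RmB$ at the end. Altogether,
\[ \E\sum_kW_k\geq(v_1^T-7\epsilon)K-R(mB+1), \]
and $R(mB+1)=M^{O(D)}$.

The searches ask $M^{O(D)}=2^{O(\log^2M)}$ queries in total, and their parameters $Q$ are polynomial in $M$. Theorem \ref{thm-search} gives the stated additional time. In a round, the counters and the $z_{i,a}$ have polynomially many bits, and $r$ and $\lambda$ are short lists of powers of two. Each random choice is made by comparing the digits of a uniform random number, one at a time, with approximations of the required probabilities. This takes expected polynomial time.
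\end{proof}

The learner makes no use of Lucifer's action sets. So if Lucifer confines himself to a fixed finite set of mixed actions at each position, the guarantee holds with the value of that restricted game. In particular, against a stationary strategy the learner does as well as a best reply with time bound $T$, up to the same error terms.

\begin{corollary}\label{cor-det}
In deterministic games, Theorem \ref{thm-main} holds with $v_1$ in place of $v_1^T$ and with $M=N+m+1/\epsilon$, for a suitable $T$ depending only on $N$, $m$ and $\epsilon$. In particular, a learner who knows only $N,m,\epsilon$ and $K$ wins an expected fraction $v_1-\epsilon$ of the plays once $K\geq(Nm/\epsilon)^{O(\log(Nm))}$. Apart from polynomial work per round, he uses expected time $2^{O(\log^2(Nm/\epsilon))}$.
\end{corollary}
\begin{proof}
After removing duplicates, Lucifer has at most $m'=(N+2)^m$ actions at each position. By \cite[Lemma 1 and Theorem 5]{HIM}, a deterministic game with at most $m'$ actions per player and position has $v_1^T\geq v_1-\epsilon$ for some $T=(1/\epsilon)^{m'^{O(N)}}$, when $\epsilon\leq1/2$. For this $T$, the number $\log\log T$ is polynomial in $N$, $m$ and $1/\epsilon$. Apply Theorem \ref{thm-main} and rescale $\epsilon$. For the last claim take $\rho=2$.
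\end{proof}

Next we treat the usual episodic model, in which no play may last longer than $T$ rounds.

\begin{corollary}\label{cor-cut}
Theorem \ref{thm-main} holds with $D=\lceil\log_\rho M\rceil$ when every play that has not ended after $T$ rounds is cut off and counted as lost.
\end{corollary}
\begin{proof}
Assume $\epsilon\leq1/8$, and put $\delta=\epsilon/N$ and $k=\lceil N^2/\epsilon^3\rceil$. Dante attaches a clock to the position. If $T\leq2k$, the clock counts rounds exactly, running out is a move to TRAP, and Theorem \ref{thm-main} applies directly.

Otherwise the clock ticks in each round with probability $k/((1-\delta)T)$. At the $k$th tick the play moves to TRAP, unless it has just reached GOAL. This defines a game $G'$ with $Nk=M^{O(1)}$ non-terminal positions, and Dante runs the learner on $G'$.

The time of the $k$th tick has mean $(1-\delta)T$ and variance at most $T^2/k$. By Chebyshev's inequality, it lies between $T'=\lfloor(1-2\delta)T\rfloor$ and $T$ with probability at least $1-\epsilon$. So the value of $G'$ with time bound $T$ is at least $v_1^{T'}-\epsilon$, and each play is cut off with probability at most $\epsilon$. A cut-off changes no counter. In the proof of Theorem \ref{thm-main} it is one more interrupted play, so the cut-offs cost at most $\epsilon K$ in expectation.

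It remains to compare $v^{T'}$ with $v^T$. A step of value iteration is non-expansive in the maximum norm, so the numbers $\|v^{t+1}-v^t\|_\infty$ are non-increasing. Each $v_i^t$ is non-decreasing in $t$ and lies in $[0,1]$, so these numbers sum to at most $N$. Hence $v_1^T-v_1^{T'}\leq N(T-T')/T'\leq6\epsilon$. Now rescale $\epsilon$.
\end{proof}

\subsection{The double logarithm is necessary}

\begin{theorem}\label{thm-lower}
There is a constant $c$ such that the following holds for all sufficiently large $T$ and all $K\leq\log\log T-c$. For every learner there are a game with random transitions, with $N=1$, $m=2$ and $O(1)$ actions for Lucifer, and a strategy of Lucifer, against which the expected number of wins is at most $(v_1^T-0.1)K$.
\end{theorem}
\begin{proof}
Put $\mu=5/T$ and $H=\lfloor\log_{10}(1/\mu)\rfloor$. There is one game for each $p\in\{10^{-1},\ldots,10^{-H}\}$. A move of Lucifer is a vector $(g_1,l_1,g_2,l_2)\geq0$. If Dante plays $a$, it leads to GOAL with probability $g_a$, to TRAP with probability $l_a$, and otherwise back to position $1$. Lucifer's actions are the $O(1)$ vertices of the polytope
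\[ \mu\leq g_a+l_a\leq1\quad(a=1,2),\qquad (g_1-l_1)+p(g_2-l_2)\geq0. \]
By mixing he can play any point of it. If Dante plays his actions with odds $1:p$, then in each round GOAL is at least as likely as TRAP, and the play ends with probability at least $\mu$. So $v_1^T\geq(1-e^{-5})/2>0.49$.

Fix a learner. In each round, let $(x_1,x_2)$ be the distribution of his action, conditioned on the observed history and on his not giving up. Put $q_a=\min(1,\mu/x_a)$, with $q_a=1$ if $x_a=0$, and put $\omega=q_1/q_2$. Lucifer plays the point with $g_a+l_a=q_a$ and
\[ (g_1,g_2)=\begin{cases}(2q_1/3,\;0)&\text{if }\omega\geq3p,\\ (0,\;2q_2/3)&\text{if }\omega\leq p/3,\\ (q_1/2,\;q_2/2)&\text{otherwise.}\end{cases} \]
These points lie in the polytope.

In the first case $x_2\geq\mu$, since otherwise $\omega\leq2\mu<3p$. So $x_2q_2=\mu\geq x_1q_1$. In the second case $q_1<1$, so $x_1q_1=\mu\geq x_2q_2$. In both cases, given that the play ends in this round, Dante wins with probability at most $1/3$. Let $A_{k,p}$ be the event that play $k$ reaches a terminal position by a move in a round with $p/3<\omega<3p$. Then Dante wins play $k$ with probability at most $\frac13+\frac16\Pr_p[A_{k,p}]$.

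Compare this with the process that uses the same $q_a$ but decides every win or loss by a fair coin. That process does not depend on $p$. The two processes differ in at most one binary outcome per play, so the likelihood ratio over $K$ plays is at most $2^K$. For fixed $k$, the events $A_{k,p}$ are disjoint. Hence $\sum_p\Pr_p[A_{k,p}]\leq2^K$.

If $K\leq\log H-2$, then for some $p$ the expected fraction of wins is at most $\frac13+\frac1{24}=0.375$. Since $\log H=\log\log T-O(1)$, the theorem follows.
\end{proof}

\end{document}
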